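# Ruling Out False Positives of Agreement-on-the-Line in Linear Models and Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement-on-the-line predicts out-of-distribution (OOD) accuracy without labels by reading a linear trend off the agreement between models. It is reliable only if agreement cannot lie on a line while accuracy lies off it. For linear classifiers and Gaussian data, Baek, Raghunathan and Kolter (2025) lower bound one of three terms of the agreement residual, for one sign of the accuracy residual. We show that the remaining terms can cancel this one exactly. We then bound the whole residual. For a randomly sampled convex collection and any shift of mean and covariance that leaves the Bayes classifier above chance, with high probability the worst agreement residual is at least a constant times the worst accuracy residual, capped at the height of the line. The bound covers both signs, has no additive error, and holds for all slopes at once. Its constant does not depend on the dimension, the number of models, the slope or the shift. At high signal-to-noise ratio, the constant tends to the optimal value 1 for models bounded away from the Bayes classifier.

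## 1 INTRODUCTION

Labels are rarely available for the distribution on which a classifier is deployed. Two empirical regularities suggest a way around this. After probit scaling, the in-distribution (ID) and OOD accuracies of a family of models often lie on a line (Miller et al., 2021). Their ID and OOD agreement rates, which need no labels, often lie on the same line (Baek et al., 2022). One can therefore fit the line to agreement and use it to predict accuracy.

The danger in this procedure is a *false positive*, in which agreement follows a line and accuracy does not. Baek et al. (2025) study this event for linear classifiers on a Gaussian mixture. They split the agreement residual into scale-shift, perturbation and covariance-shift terms. Their Theorem 5.1 bounds the perturbation term from below when the worst accuracy residual is negative. A practitioner, however, sees only the sum of the three terms. The practitioner also does not know the slope of the accuracy line, which is defined using OOD labels.

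We prove a guarantee for the quantity that is observed. Our contributions are as follows.

- In §4, we show that the scale-shift term opposes the perturbation term in the case treated by the earlier theorem. We construct exact false positives for every linearly independent collection, so no deterministic multiplicative bound on the full residual is possible.
- In §5, we prove that the randomness already present in a convex collection excludes false positives. A small agreement residual around *any* line through the origin with positive slope forces a comparably small accuracy residual around that line. At high signal-to-noise ratio, the two signed residuals nearly coincide.

## 2 RELATED WORKS

**Accuracy-on-the-Line** Miller et al. (2021) documented the phenomenon and analyzed it in the Gaussian model used here. Mania and Sra (2020) and LeJeune et al. (2024) give other sufficient conditions, and Sanyal et al. (2024) describe failures caused by noisy data.

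**Agreement-on-the-Line** The phenomenon is due to Baek et al. (2022). Lee et al. (2023) analyze it for random-feature regression with squared loss. The closest work is Baek et al. (2025), from which we take the model, the convex collection, the three-term decomposition, and the idea of pairing each model with the Bayes classifier. To our knowledge, their theorem is the strongest previous bound on false positives in this setting.

**Accuracy Without Labels** Agreement does not determine accuracy without assumptions; see, for example, Chang and Zhang (2026). Parisi et al. (2014) and Jaffe et al. (2015) assume conditionally independent classifiers, which ours are not. Balasubramanian et al. (2011) use Gaussian class-conditional scores, as we do, but fit a mixture to the real-valued scores. We use only agreement rates.

**Ratios of Gaussians** Our proofs view agreement as the distribution function of a ratio of Gaussians, and accuracy as its Geary–Hinkley approximation. The density of this ratio and the basic error bound for the approximation are classical (Geary, 1930; Marsaglia, 1965; Hinkley, 1969). We rederive the forms we need.

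## 3 PRELIMINARIES

### 3.1 Notations

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. For positive definite $\Sigma$, let $\|\boldsymbol w\|_\Sigma^2=\boldsymbol w^\top\Sigma\boldsymbol w$, and let $\operatorname{cond}(\Sigma)$ be the condition number.

### 3.2 Data

The label $y$ is uniform on $\{-1,1\}$, and the dimension is $d\ge2$. The ID and OOD distributions are

$$D:\ \boldsymbol x\mid y\sim\mathcal N(y\boldsymbol\mu,\Sigma),\qquad D':\ \boldsymbol x\mid y\sim\mathcal N(y\boldsymbol\mu',\Sigma'),$$

with $\boldsymbol\mu\neq0$ and arbitrary positive definite $\Sigma,\Sigma'$. The classifier $\operatorname{sgn}\langle\boldsymbol w,\boldsymbol x\rangle$ has probit accuracies

$$x(\boldsymbol w)=\frac{\langle\boldsymbol w,\boldsymbol\mu\rangle}{\|\boldsymbol w\|_\Sigma},\qquad x'(\boldsymbol w)=\frac{\langle\boldsymbol w,\boldsymbol\mu'\rangle}{\|\boldsymbol w\|_{\Sigma'}}.$$

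Let $\boldsymbol w^\star\propto\Sigma^{-1}\boldsymbol\mu$ be the ID Bayes classifier, scaled so that $\|\boldsymbol w^\star\|_\Sigma=1$. Put $x_*=x(\boldsymbol w^\star)$ and $x'_*=x'(\boldsymbol w^\star)$.

We assume $x'_*>0$. A sign condition is needed because negating $\boldsymbol\mu'$ changes no agreement rate.

### 3.3 Model Collection

Up to positive scaling, every classifier not parallel to $\boldsymbol w^\star$ has the form

$$\boldsymbol w=r\,\boldsymbol w^\star+\sqrt{1-r^2}\,\boldsymbol v,\qquad |r|<1,\quad\|\boldsymbol v\|_\Sigma=1,\quad\boldsymbol v^\top\Sigma\boldsymbol w^\star=0.\tag{1}$$

Its ID probit accuracy is $rx_*$.

**Definition 3.1** *A collection $\mathcal M=\{\boldsymbol w^\star,\boldsymbol w_1,\dots,\boldsymbol w_n\}$ is $L$-spread if its directions $\boldsymbol v_i$ are fixed and its coefficients $r_i$ are independent with densities at most $L$.*

The directions are arbitrary. The shift may depend on them, but not on the $r_i$.

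**Connection to Convex Collections** Baek et al. (2025) use the models $\theta_i\boldsymbol w^\star/\|\boldsymbol w^\star\|+\sqrt{1-\theta_i^2}\,\boldsymbol\epsilon_i$, with random unit vectors $\boldsymbol\epsilon_i\perp\boldsymbol w^\star$. Take the $\theta_i$ independent and uniform on $[0,1]$, and condition on the $\boldsymbol\epsilon_i$. The collection is then $\operatorname{cond}(\Sigma)$-spread, so $L=1$ for isotropic data.

To see this, write $\theta=\cos\alpha$ and $r=\cos\psi$. A planar linear map with condition number $K$ satisfies $d\psi/d\alpha\ge1/K$ and $\sin\psi\ge\sin\alpha/K$. Applying this to $\Sigma^{1/2}$ gives $dr/d\theta\ge1/\operatorname{cond}(\Sigma)$.

### 3.4 Accuracy and Agreement Residuals

Let $\mathrm{Agr}_D(\boldsymbol w_1,\boldsymbol w_2)$ be the probability under $D$ that two classifiers predict the same label. The signed residuals around the line of slope $k$ are

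$$\tilde{\mathrm R}^k_{\mathrm{Acc}}(\boldsymbol w)=x'(\boldsymbol w)-k\,x(\boldsymbol w),$$

$$\tilde{\mathrm R}^k_{\mathrm{Agr}}(\boldsymbol w_1,\boldsymbol w_2)=\Phi^{-1}\big(\mathrm{Agr}_{D'}(\boldsymbol w_1,\boldsymbol w_2)\big)-k\,\Phi^{-1}\big(\mathrm{Agr}_D(\boldsymbol w_1,\boldsymbol w_2)\big).$$

We drop the tilde for absolute values. Baek et al. (2025) consider the single slope $\mathrm m=x'_*/x_*$.

## 4 FALSE POSITIVES IN FIXED COLLECTIONS

At slope $\mathrm m$, the agreement residual is a sum of three terms. The scale-shift term is the residual under the shift $\boldsymbol\mu'=\mathrm m\boldsymbol\mu$, $\Sigma'=\Sigma$. The perturbation term $p$ accounts for the accuracy residuals at fixed score correlation. The covariance-shift term accounts for the change in that correlation.

Suppose the worst accuracy residual $\delta_{\rm bad}$ is negative and belongs to a model with ID probit accuracy $x_{\rm bad}$. Theorem 5.1 of Baek et al. (2025) states that

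$$\max_{i,j}|p(\boldsymbol w_i,\boldsymbol w_j)|\ \ge\ \Big[2\Phi\Big(\mathrm m\sqrt{x_*^2-x_{\rm bad}^2}\Big)-1\Big]\,|\delta_{\rm bad}|.\tag{2}$$

Its proof uses that this model is no worse than chance, both ID and OOD. The first example in §A.6 shows that some such restriction is needed.

The next result explains why (2) does not exclude false positives.

**Proposition 4.1** *Let $0<\mathrm m<1$ and $0<x(\boldsymbol w)<x_*$. Write $\delta=\tilde{\mathrm R}^{\mathrm m}_{\mathrm{Acc}}(\boldsymbol w)$.*

*(a) If $\boldsymbol w^\star$ is also Bayes optimal for $D'$, then*

$$\tilde{\mathrm R}^{\mathrm m}_{\mathrm{Agr}}(\boldsymbol w,\boldsymbol w^\star)=\sigma+\Lambda\delta,$$

*where the scale-shift term $\sigma$ is positive and $\Lambda>1$.*

*(b) There is such a shift with $-\mathrm m\,x(\boldsymbol w)<\delta<0$ and $\mathrm R^{\mathrm m}_{\mathrm{Agr}}(\boldsymbol w,\boldsymbol w^\star)=0$.*

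For these shifts, a positive accuracy residual is always detected with constant 1. A negative one, which is the case covered by (2), can be invisible. Adding models and inspecting all pairs does not restore a multiplicative bound.

**Proposition 4.2** *Let $\boldsymbol w^\star,\boldsymbol w_1,\dots,\boldsymbol w_n$ be linearly independent. For every $(\mathrm m,\delta_1,\dots,\delta_n)$ sufficiently close to $(1,0,\dots,0)$, there is a shift with slope $\mathrm m$ and signed accuracy residuals $\delta_i$ under which $\mathrm R^{\mathrm m}_{\mathrm{Agr}}=0$ for every pair of distinct models.*

Both propositions are proved in §A.3.

## 5 NO FALSE POSITIVES IN RANDOM COLLECTIONS

The shifts in §4 are tuned to the ID accuracies of the models. We now show that one shift cannot be tuned to many accuracies at once.

### 5.1 Lower Bound of the Full Agreement Residual

For $\tau\in(0,1/4)$, define

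$$\mathcal R(k)=\max\big\{\mathrm R^k_{\mathrm{Agr}}(\boldsymbol w_i,\boldsymbol w^\star):\ |r_i|\le1-\tau\big\}.$$

This is at most the worst residual over all pairs. It leaves out near-copies of $\boldsymbol w^\star$, whose diverging probit agreement could otherwise make a lower bound trivial.

**Theorem 5.1** *For every $s_0>0$ and $\tau\in(0,1/4)$ there are $c,C>0$, depending only on $s_0$ and $\tau$, with the following property. Let $x_*\ge s_0$ and $x'_*>0$, and let $\mathcal M$ be $L$-spread with $n\ge2$. With probability at least $1-7L\tau$, the following hold for all $k>0$ simultaneously.*

*(a) The agreement residual satisfies*

$$\mathcal R(k)\ \ge\ c\,\min\Big\{\max_{\boldsymbol w\in\mathcal M}\mathrm R^k_{\mathrm{Acc}}(\boldsymbol w),\ kx_*\Big\}.\tag{3}$$

*(b) Suppose that $s_*=\min\{x_*,x'_*,kx_*\}\ge C$ and that some $r_j$ lies in $[1-2\tau,1-\tau]$. Then every model with $|r_i|\le1-3\tau$ and $|x'(\boldsymbol w_i)|\le(1-\tau)x'_*$ satisfies*

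$$\big|\tilde{\mathrm R}^k_{\mathrm{Agr}}(\boldsymbol w_i,\boldsymbol w^\star)-\tilde{\mathrm R}^k_{\mathrm{Acc}}(\boldsymbol w_i)\big|\ \le\ Ce^{-\tau s_*^2/20}\,\mathcal R(k).\tag{4}$$

*In particular, $\mathcal R(k)\ge\big(1-Ce^{-\tau s_*^2/20}\big)\,\mathrm R^k_{\mathrm{Acc}}(\boldsymbol w_i)$.*

The proof is in §A.4 and §A.5.

The bound (3) improves on (2) in four respects. It concerns the full residual, it covers both signs, it holds at every slope, and its constant does not vanish as $\mathrm m\to0$. In the range where (2) is proved, $|\delta_{\rm bad}|\le\mathrm mx_*$, so the cap in (3) is inactive at $k=\mathrm m$. Unlike (2), the theorem is probabilistic, which Proposition 4.2 shows to be unavoidable.

In an isotropic convex collection, the model $\boldsymbol w_j$ required in (b) exists with probability $1-(1-\tau)^n$. Section A.6 shows that neither the cap nor the lower bound on $x_*$ can be removed, and that the limiting constant 1 is optimal.

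### 5.2 Practical Takeaways

**A Fitted Line Is a Certificate** The slope may be chosen after seeing the agreement rates. If the fitted slope $k$ has $\mathcal R(k)<c\,kx_*$, then every model in the collection satisfies

$$|x'(\boldsymbol w)-k\,x(\boldsymbol w)|\le\mathcal R(k)/c.$$

Neither the condition nor the error bound involves OOD labels.

**The Slopes Must Match** Taking $\boldsymbol w=\boldsymbol w^\star$ gives $|\mathrm m-k|\le\mathcal R(k)/(cx_*)$. Agreement cannot closely follow a line whose slope is far from that of accuracy.

## 6 CONCLUSION

In the Gaussian linear model, false positives of agreement-on-the-line exist for fixed collections and are unlikely for randomly sampled ones. The constants in Theorem 5.1 come from a compactness argument, and we do not give numerical values for them. Like the earlier theorem, ours concerns population agreement rates, lines through the origin, and collections containing the Bayes classifier. Numerical constants and general reference classifiers remain open.

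## A APPENDIX

Throughout, $X=x_*$, $z=x'_*$ and $Y=kX$. Constants in $\lesssim$ and $\asymp$, and thresholds for "large", depend only on $s_0$ and $\tau$. The exception is asymptotics as $t\to\infty$ or $u\to\infty$, where the other parameters are fixed.

### A.1 REDUCTION TO A PLANE

Fix $\boldsymbol v$ in (1), and put $\bar r=\sqrt{1-r^2}$ and $t=r/\bar r$. We use $r\in(-1,1)$ and $t\in\mathbb R$ interchangeably.

Under $D'$, the variable $U=y\langle\boldsymbol w^\star,\boldsymbol x\rangle/\|\boldsymbol w^\star\|_{\Sigma'}$ is $\mathcal N(z,1)$. Regressing $y\langle\boldsymbol v,\boldsymbol x\rangle$ on $U$ shows that $y\langle\boldsymbol w,\boldsymbol x\rangle$ is a positive multiple of

$$uU+\nu+\xi,\qquad u=At+B.$$

Here $\xi\sim\mathcal N(0,1)$ is independent of $U$, and $A>0$, $B$, $\nu$ do not depend on $r$. Under $D$, the same holds with $(A,B,z,\nu)$ replaced by $(1,0,X,0)$.

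Define the following functions of $(u;z,\nu)\in\mathbb R^3$:

$$a=\frac{zu+\nu}{\sqrt{1+u^2}},\qquad b=\frac{z-u\nu}{\sqrt{1+u^2}},\qquad F=\mathbb E\,\Phi(u|U|+\nu\operatorname{sgn}U),\qquad H=\Phi^{-1}(F).$$

Then $a$ is the probit accuracy, and $H$ is the probit agreement with $\boldsymbol w^\star$.

Let $h(b)=\mathbb E|b+\xi|$, so that $h(b)>|b|$ and $h(b)/|b|\to1$ as $|b|\to\infty$. Completing the square in $\partial_uF=\int|s|\phi(s-z)\phi(us+\nu)\,ds$ gives

$$f:=\partial_uF=\frac{\phi(a)h(b)}{1+u^2}=\frac{e^{-(z^2+\nu^2)/2}\,\Psi(b^2)}{1+u^2},\tag{5}$$

where $\Psi(b^2)=\frac1{2\pi}\int|s|e^{-s^2/2}\cosh(sb)\,ds$. The function $\Psi$ is entire with positive Taylor coefficients. Also, $h(b)=\sqrt{2\pi}\,e^{-b^2/2}\Psi(b^2)$ is an entire function of $b^2$.

Thus $u\mapsto H$ is an increasing real-analytic bijection of $\mathbb R$. As $u\to\infty$, (5) and the normal tail estimate give

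$$f\asymp u^{-2},\qquad1-F\asymp u^{-1},\qquad H\sim\sqrt{2\log u},\qquad\phi(H)\asymp\frac{\sqrt{\log u}}u.\tag{6}$$

Since $\Phi(a)=\mathbb E\,\Phi(uU+\nu)$, we also have

$$\Gamma:=F-\Phi(a)=\int_0^\infty\big(2\Phi(us-\nu)-1\big)\phi(s+z)\,ds.\tag{7}$$

If $\nu=0$ and $z>0$, then $H$ is odd in $u$, and (7) gives $|H|\ge|a|$.

Put $g_X(t)=H(t;X,0)/X$ and $g_\infty(t)=r$. The two signed residuals are

$$R(r)=H(At+B;z,\nu)-Yg_X(t),\qquad\delta(r)=a(At+B;z,\nu)-Yr.$$

Finally, define

$$\Delta=\sup_{|r|<1}|\delta(r)|,\qquad\sigma(r)=Y\big(g_Y(t)-g_X(t)\big),\qquad q=\Big(A-1,\ B,\ \frac zY-1,\ \frac\nu Y\Big).$$

The scale shift of slope $k$ corresponds to $q=0$, where $\delta=0$ and $R=\sigma$.

### A.2 AUXILIARY LEMMAS

**Lemma A.1** *Let $\eta=H-a$. If $z$ is large and $|a|\le(1-\tau)z$, then*

$$|\eta|\le1/z,\qquad\phi(H)\asymp\phi(a),\qquad|\eta|\asymp|\Gamma|/\phi(a)\lesssim e^{-\tau z^2/2}.$$

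*If also $|\nu|\le z$, then $|\nabla_{u,z,\nu}\,\eta|\lesssim ze^{-\tau z^2/2}$.*

**Proof** By (7), $|\Gamma|\le\phi(z)/z\le\phi(a)e^{-\tau z^2/2}/z$. On $[a-1/z,a+1/z]$, the density $\phi$ is within a factor $e^2$ of $\phi(a)$. Since $\Gamma=\int_a^H\phi$, the first three claims follow.

Differentiating $\Phi(a+\eta)=\Phi(a)+\Gamma$ gives

$$\phi(H)\nabla\eta=\nabla\Gamma+\big(\phi(a)-\phi(H)\big)\nabla a.\tag{8}$$

By (7), each partial derivative of $\Gamma$ is at most $\phi(z)$ in absolute value. Moreover, $|\phi(a)-\phi(H)|=|\int_a^Hs\phi(s)\,ds|\le(z+1)|\Gamma|$ and $|\nabla a|\lesssim z$. This proves the last claim. ∎

In particular, $g_X\to g_\infty$ pointwise as $X\to\infty$.

**Lemma A.2** *(i) For $t>0$, the function $\zeta\mapsto g_\zeta(t)$ is strictly decreasing on $(0,\infty)$.*

*(ii) If $s_1=\min\{X,Y\}$ is large and $|r_1|\le r_2\le1-\tau$, then*

$$|\sigma(r_1)|\lesssim e^{-s_1^2(r_2^2-r_1^2)/2}\,|\sigma(r_2)|.$$

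**Proof** Evaluate all functions at $(t;\zeta,0)$ with $t>0$. Then $a=\zeta r$, both $\Gamma$ and $\eta$ are positive, and $g_\zeta=r+\eta/\zeta$. By (7), $-\partial_\zeta\Gamma\ge\zeta\Gamma$. Also, $0\le\phi(a)-\phi(H)\le H\Gamma$. Hence (8) gives

$$(\zeta-rH)\,\Gamma\ \le\ -\phi(H)\,\partial_\zeta\eta\ \le\ -\partial_\zeta\Gamma.\tag{9}$$

(i) If $H\le\zeta$, then (9) gives $\partial_\zeta\eta<0$, so $\partial_\zeta g_\zeta<0$.

Suppose instead that $H>\zeta$. The derivative $\partial_\zeta F$ is the integral of the standard normal variable $U-\zeta$ over the agreement event, which has probability $\Phi(H)$. Among events of this probability, an upper tail maximizes the integral, with value $\phi(H)$. Thus $\partial_\zeta H\le1$, and $\zeta^2\partial_\zeta g_\zeta=\zeta\,\partial_\zeta H-H<0$.

(ii) Let $0<r\le1-\tau$ and let $\zeta$ be large. We have $2\Phi(ts)-1\lesssim rs$ for all $s>0$, with a matching lower bound for $s\le1/\zeta$. Writing $\phi(s+\zeta)=\phi(\zeta)e^{-s\zeta-s^2/2}$ in (7), we obtain

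$$\Gamma\asymp r\phi(\zeta)/\zeta^2,\qquad-\partial_\zeta\Gamma\asymp\zeta\Gamma.$$

Lemma A.1 gives $H\le\zeta$, so $\zeta-rH\ge\tau\zeta$. By (9) and Lemma A.1,

$$-\partial_\zeta g_\zeta=\frac\eta{\zeta^2}-\frac{\partial_\zeta\eta}\zeta\asymp\frac\Gamma{\phi(\zeta r)}\asymp\frac r{\zeta^2}\,e^{-\zeta^2(1-r^2)/2}.$$

Integrate over $\zeta$ between $X$ and $Y$, compare the integrands at $|r_1|$ and $r_2$, and use that $\sigma$ is odd. ∎

**Lemma A.3** *Let $A_n,z_n,Y_n>0$ and $B_n,\nu_n,\lambda_n\in\mathbb R$. Suppose that*

$$Q_n(t):=\lambda_n+\frac{a(A_nt+B_n;z_n,\nu_n)^2}{Y_n^2}\ \longrightarrow\ \frac{t^2}{1+t^2}$$

*at infinitely many points $t$. Then $q_n\to0$.*

**Proof** It suffices to show that every subsequence has a further subsequence along which $q_n\to0$.

Let $N_n$ be the polynomial $1+(A_nt+B_n)^2$, scaled to have a unit coefficient vector. Pass to a subsequence with $N_n\to N\ne0$. The polynomials $P_n=Q_nN_n$ have degree at most 2 and converge at infinitely many points. Hence $P_n\to P$ with $(1+t^2)P=t^2N$, and so $N\propto1+t^2$.

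The roots $(-B_n\pm\mathrm i)/A_n$ of $N_n$ therefore tend to $\pm\mathrm i$, which gives $A_n\to1$ and $B_n\to0$. It also follows that $Q_n$ converges uniformly on $\mathbb R$.

Since $a$ vanishes at some $t$, we have $\lambda_n=\min Q_n\to0$. Consequently $\big(z_n(A_nt+B_n)+\nu_n\big)^2/Y_n^2\to t^2$. As $z_n>0$, this gives $z_n/Y_n\to1$ and $\nu_n/Y_n\to0$. ∎

**Lemma A.4** *There is $q_0=q_0(\tau)>0$ such that, for $|q|\le q_0$ and uniformly in $r$,*

$$\delta(r)=Y\big(\ell_q(r)+O(|q|^2)\big),\qquad\ell_q(r)=q_1r\bar r^2+q_2\bar r^3+q_3r+q_4\bar r,$$

*and $\Delta\asymp Y|q|$. If in addition $Y$ is large and $|r|\le1-\tau$, then*

$$|R(r)-\delta(r)-\sigma(r)|\lesssim\Delta\,e^{-\tau Y^2/20}.\tag{10}$$

**Proof** With $\omega=(1+q_1)r+q_2\bar r$, we have

$$\frac aY=\frac{(1+q_3)\omega+q_4\bar r}{\sqrt{\bar r^2+\omega^2}}.$$

For small $q$, the denominator is bounded away from zero uniformly in $r$. Taylor expansion in $q$ gives the first claim. The four functions in $\ell_q$ are linearly independent, so $\Delta\asymp Y|q|$.

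Next, $R-\delta-\sigma=\eta(At+B;z,\nu)-\eta(t;Y,0)$. The segment joining these two arguments has length $\lesssim Y|q|$. For small $q_0$, its points satisfy $Y/2\le z\le2Y$, $|\nu|\le z$ and $|a|\le(1-\tau/2)z$. Lemma A.1, applied with $\tau/2$, bounds the gradient on the segment by a constant times $Ye^{-\tau Y^2/16}$. This proves (10). ∎

### A.3 PROOFS OF 4.1 AND 4.2: EXACT FALSE POSITIVES

**Proof of Proposition 4.1** Here $Y=z<X$ and $t>0$, so $\sigma>0$ by Lemma A.2(i).

(a) Bayes optimality means $\boldsymbol\mu'\propto\Sigma'\boldsymbol w^\star$, which makes the regression intercept $\nu$ zero. Thus

$$R-\sigma=H(u;z,0)-H(t;z,0),\qquad\delta=a(u;z,0)-a(t;z,0).$$

We have $\partial_ua=b/(1+u^2)>0$. By (5),

$$\frac{dH}{da}=\frac{\phi(a)}{\phi(H)}\cdot\frac{h(b)}b>1,$$

because $|H|\ge|a|$ and $h(b)>b$. The mean value theorem gives $\Lambda>1$.

(b) Since $0<Yg_X(t)<H(t;z,0)$, some $u\in(0,t)$ satisfies $H(u;z,0)=Yg_X(t)$. Take

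$$\boldsymbol\mu'=\mathrm m\boldsymbol\mu,\qquad\Sigma'=\Sigma+(t^2/u^2-1)\,\Sigma\boldsymbol v\boldsymbol v^\top\Sigma.$$

This shift has $(A,B,z,\nu)=(u/t,0,\mathrm mX,0)$ and keeps $\boldsymbol w^\star$ optimal. It gives $R=0$ and $0<x'(\boldsymbol w)<\mathrm m\,x(\boldsymbol w)$. ∎

**Proof of Proposition 4.2** The agreement of two classifiers is a smooth function of their probit accuracies and their class-conditional score correlation $\rho\in(-1,1)$. The $\rho$-derivative of the standard bivariate normal distribution function equals its density (Plackett, 1954). Hence agreement has a positive $\rho$-derivative.

Prescribe the OOD probit accuracies $\mathrm mx_*$ and $\mathrm m\,x(\boldsymbol w_i)+\delta_i$. At $(1,0,\dots,0)$, the ID correlations make every agreement residual zero. For nearby parameters, the implicit function theorem gives each pair a nearby correlation with zero residual.

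The ID correlation matrix is positive definite by linear independence, so the new one is too. Completing the classifiers to a basis, we can choose $\boldsymbol\mu'$ and $\Sigma'$ to realize these score means and correlations. ∎

### A.4 ONE SHIFT CANNOT CANCEL AT MANY ACCURACIES

**Lemma A.5** *There is $c_0=c_0(s_0,\tau)>0$ such that, for all $X\ge s_0$, all $Y,z,A>0$ and all $B,\nu\in\mathbb R$, the set*

$$\big\{r:\ |r|\le1-\tau,\ \ |R(r)|<c_0\min\{\Delta,Y\}\big\}$$

*has Lebesgue measure at most $\tau$.*

**Proof** Suppose not. Then there are parameters indexed by $n$, and sets $E_n\subset[-1+\tau,1-\tau]$ of measure greater than $\tau$, such that

$$|R_n|<\min\{\Delta_n,Y_n\}/n\quad\text{on }E_n.\tag{11}$$

In particular, $\Delta_n>0$. We pass to subsequences freely.

**Step 1: Limits.** We may assume that $X_n\to X\in[s_0,\infty]$ and $Y_n\to Y\in[0,\infty]$. Put $g=g_X$. Let $a_n,b_n,F_n,H_n$ be the functions of §A.1 evaluated at $(A_nt+B_n;z_n,\nu_n)$, and let $f_n=dF_n/dt$.

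By Helly's selection theorem, we may assume that the increasing functions $H_n/Y_n$ converge pointwise in $[-\infty,\infty]$. The set $E=\limsup E_n$ has measure at least $\tau$, and (11) identifies the limit there:

$$H_n(t)=Y_n\big(g(t)+o(1)\big)\qquad(t\in E).\tag{12}$$

We keep $E$ fixed from now on. Further subsequences preserve (12).

Let $N_n\to N\ne0$ be the normalized quadratics from the proof of Lemma A.3. We use the following dichotomy for functions $P_n/N_n$ with $\deg P_n\le2$. Along a subsequence, either $P_n$ converges, or $\|P_n\|\to\infty$ and $P_n/\|P_n\|$ converges to a nonzero polynomial. In the second case, on each compact interval avoiding a certain finite set, $P_n/N_n$ tends uniformly to $+\infty$ or to $-\infty$.

Apply the dichotomy to $b_n^2$. After division by suitable positive constants, $h(b_n)$ converges off a finite set to

$$W=h(\sqrt\beta)\qquad\text{or}\qquad W=\sqrt\beta.$$

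Here $\beta\ge0$ is a rational function with denominator $N$, and $\beta\not\equiv0$ in the second case. By (5), there are constants $\lambda_n$ and a finite set $S$ such that

$$f_n=(1+o(1))\,e^{-(a_n^2+\lambda_n)/2}\,W/N\tag{13}$$

locally uniformly on $\mathbb R\setminus S$, where $W/N$ is positive and analytic. We enlarge $S$ by finitely many points when needed.

**Step 2: If $Y<\infty$, the limiting shift is trivial.** Put $J=\phi(Yg)\,g'>0$. For $t_1<t_2$ in $E$, (12) gives

$$\int_{t_1}^{t_2}\frac{f_n}{Y_n}\longrightarrow\int_{t_1}^{t_2}J.\tag{14}$$

Apply the dichotomy to $Q_n=a_n^2+\lambda_n+2\log Y_n$. Choose $t_1<t_2$ in $E$ with $[t_1,t_2]\cap S=\emptyset$. In the divergent case, (13) would send the left side of (14) to $0$ or $\infty$. So $Q_n\to Q=P/N$ for some polynomial $P$.

Some component of $\mathbb R\setminus S$ meets $E$ in a set of positive measure. On that component, (13), (14) and analyticity give

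$$J^2=e^{-Q}\,W^2/N^2.\tag{15}$$

The right side is holomorphic on $\mathbb C$ away from the zeros of $N$, and $J$ is analytic on all of $\mathbb R$. By the identity theorem, (15) holds on $\mathbb R$ away from those zeros. As $t\to\infty$, the logarithm of the right side equals a polynomial, plus a multiple of $\log t$, plus $O(1)$.

Suppose that $X<\infty$, and let $k=Y/X\ge0$. Then $J=\phi(kH)f/(X\phi(H))$, evaluated at $(t;X,0)$. By (6),

$$\log J^2=-2(1+k^2)\log t+(k^2-1)\log\log t+O(1).$$

This forces $k=1$, and therefore $J=f(t;X,0)/X$. If instead $X=\infty$, then

$$J^2=\frac{\exp\big(-Y^2t^2/(1+t^2)\big)}{2\pi(1+t^2)^3}.$$

In both cases $J^2$ extends holomorphically to $\mathbb C\setminus\{\pm\mathrm i\}$, and it is unbounded as $t\to\mathrm i$ along the segment from $0$. For $X<\infty$, this follows from (5) and the positivity of the coefficients of $\Psi$. Hence (15) forces $N(\mathrm i)=0$. As in Lemma A.3, $A_n\to1$ and $B_n\to0$.

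The vectors $(z_n,\nu_n)$ are bounded. Otherwise, along a subsequence, $z_n^2+\nu_n^2\to\infty$ while $a_n^2/(z_n^2+\nu_n^2)$ has a nonconstant limit. This contradicts the convergence of $Q_n$.

So we may assume $(z_n,\nu_n)\to(z,\nu)$ with $z\ge0$. By (12) and analyticity, $H(t;z,\nu)=Yg(t)$ on $\mathbb R$. The left side is unbounded, so $X<\infty$, and therefore $Y=X$. Comparing densities in (5) gives

$$e^{-(z^2+\nu^2)/2}\,\Psi\Big(\frac{(z-t\nu)^2}{1+t^2}\Big)=e^{-X^2/2}\,\Psi\Big(\frac{X^2}{1+t^2}\Big).$$

If $\nu\ne0$, the left side attains its minimum at $t=z/\nu$, whereas the right side has no minimum on $\mathbb R$. Thus $\nu=0$, and letting $t\to\infty$ gives $z=X$.

**Step 3: $Y<\infty$ is impossible.** By Step 2,

$$p^{(n)}=\big(A_n-1,\ B_n,\ z_n-X_n,\ \nu_n,\ Y_n/X_n-1\big)\to0.$$

Lemma A.4 gives $\Delta_n=O(|p^{(n)}|)$, so $p^{(n)}\ne0$. Assume that $p^{(n)}/|p^{(n)}|$ tends to a unit vector $(p_1,\dots,p_5)$.

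The residual is smooth in its parameters and vanishes when $p^{(n)}=0$. Hence $R_n/|p^{(n)}|$ converges locally uniformly to the analytic function

$$K(t)=(p_1t+p_2)\,\partial_uH+p_3\,\partial_zH+p_4\,\partial_\nu H-p_5H,$$

evaluated at $(t;X,0)$. By (11), $\sup_{E_n}|K|\to0$. So the zero set of $K$ has positive measure, and $K\equiv0$. Multiplying by $\phi(H)$ gives

$$(p_1t+p_2)f+p_3\,\partial_zF+p_4\,\partial_\nu F=p_5\,H\phi(H).\tag{16}$$

Here

$$f=\mathbb E\big[|U|\phi(tU)\big],\qquad\partial_zF=-\mathbb E\big[(U-X)\Phi(-t|U|)\big],\qquad\partial_\nu F=\mathbb E\big[\operatorname{sgn}(U)\phi(tU)\big].$$

As $t\to\infty$, the left side of (16) is $O(1/t)$, while $H\phi(H)\asymp(\log t)/t$. Thus $p_5=0$.

Let $\chi(s)=\phi(s-X)+\phi(s+X)$ be the density of $|U|$. The even part of (16) reads

$$\int_0^\infty\phi(ts)\,\big(p_2s+p_4\tanh Xs\big)\,\chi(s)\,ds=0\quad\text{for all }t.$$

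This is a Laplace transform in the variable $s^2/2$. By uniqueness, $p_2s+p_4\tanh Xs\equiv0$, so $p_2=p_4=0$.

After integration by parts, the odd part reads

$$\int_0^\infty\Phi(ts)\,\big(-p_1(s\chi)'+p_3\,\partial_X\chi\big)\,ds=0.$$

Differentiate in $t$ and use uniqueness again to get

$$p_1\big(s^2-1-Xs\tanh Xs\big)+p_3\big(s\tanh Xs-X\big)\equiv0.$$

Letting $s\to\infty$ gives $p_1=0$, and then $p_3=0$. This contradicts that $(p_1,\dots,p_5)$ is a unit vector.

**Step 4: If $Y=\infty$, then $X=\infty$ and $q_n\to0$.** Now put $Q_n=(a_n^2+\lambda_n)/Y_n^2$, and add $0$ to $S$. By (13), $-2Y_n^{-2}\log f_n=Q_n+o(1)$ locally uniformly off $S$.

Take $t_1<t_2$ in $E$ with $[t_1,t_2]\cap S=\emptyset$. Then $g(t_1)$ and $g(t_2)$ are distinct, nonzero and of the same sign. By (12) and the normal tail estimate,

$$-2Y_n^{-2}\log\big(F_n(t_2)-F_n(t_1)\big)\longrightarrow\min\{g(t_1)^2,g(t_2)^2\}.$$

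By the mean value theorem, $Q_n$ tends to this minimum along some sequence of points in $[t_1,t_2]$. This excludes the divergent case of the dichotomy. So $Q_n$ converges to a rational function $Q$, which takes the value $\min\{g(t_1)^2,g(t_2)^2\}$ somewhere in $[t_1,t_2]$.

Shrinking the interval shows that $Q=g^2$ at every non-isolated point of $E\setminus S$. By analyticity, $Q=g^2$ identically. For $X<\infty$, (6) gives $g^2\sim2X^{-2}\log t$, which no rational function satisfies. Thus $X=\infty$ and $Q=t^2/(1+t^2)$. Lemma A.3 gives $q_n\to0$.

**Step 5: $Y=\infty$ is impossible.** Since $\Delta_n>0$, we have $q_n\ne0$. Assume that $q_n/|q_n|$ tends to a unit vector $q$. By (11) and Lemma A.4,

$$\frac{\sigma_n(r)}{Y_n|q_n|}=-\ell_q(r)+o(1)\quad\text{uniformly on }E_n.$$

The function $\ell_q$ is bounded, analytic and not identically zero. Choose $\gamma>0$ such that $\{|\ell_q|<\gamma\}$ has measure at most $\tau/2$. On $E_n'=E_n\cap\{|\ell_q|\ge\gamma\}$, the ratio of any two values of $|\sigma_n|$ then stays bounded as $n\to\infty$.

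The set $\{|r|:r\in E'_n\}$ has measure at least $\tau/4$. It therefore contains points $r_1<r_2$ with $r_2-r_1\ge\tau/8$. Since $\min\{X_n,Y_n\}\to\infty$, Lemma A.2(ii) gives $|\sigma_n(r_1)|/|\sigma_n(r_2)|\to0$. As $\sigma_n$ is odd, this is a contradiction. ∎

### A.5 PROOF OF 5.1: LOWER BOUND OF THE FULL AGREEMENT RESIDUAL

Write $R_i(k)$ and $\delta_i(k)$ for the signed residuals of $\boldsymbol w_i$ at slope $k$. Write $\Delta_i(k)$ for the value of $\Delta$ in the direction $\boldsymbol v_i$.

**Part (a).** Relabel the models so that $\Delta_1(\mathrm m)$ is largest. This ordering does not depend on the $r_i$.

Letting $r\to1$ shows that $\Delta_i(k)\ge|\mathrm m-k|X=\mathrm R^k_{\mathrm{Acc}}(\boldsymbol w^\star)$. Also, $\Delta_i$ is $X$-Lipschitz in $k$. Hence, for all $i$ and $k$,

$$\Delta_i(k)\le\Delta_1(\mathrm m)+|\mathrm m-k|X\le\Delta_1(k)+2|\mathrm m-k|X\le3\Delta_1(k).\tag{17}$$

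Let $k_0$ be the slope for which $R_2(k_0)=0$, and put $Y_0=k_0X$. This slope is defined almost surely and depends only on $r_2$. Consider the event

$$\tau\le|r_2|\le1-\tau,\qquad|r_1|\le1-\tau,\qquad|R_1(k_0)|\ge c_0\min\{\Delta_1(k_0),Y_0\}.\tag{18}$$

The first two conditions fail with probability at most $4L\tau$ and $2L\tau$. The third is automatic if $k_0\le0$. If $k_0>0$, condition on $r_2$ and apply Lemma A.5: the probability that the second condition holds and the third fails is at most $L\tau$. So (18) has probability at least $1-7L\tau$.

Assume (18), and let $k>0$ be arbitrary. We have $R_2(k)=(Y_0-Y)g_X(t_2)$ and $|g_X(t_2)|\ge|r_2|\ge\tau$. Therefore

$$|Y-Y_0|\le\mathcal R(k)/\tau.$$

By Lemma A.2(i), $|g_X(t_1)|\le|g_{s_0}(t_1)|\lesssim1$. Hence

$$|R_1(k_0)|\le|R_1(k)|+|Y-Y_0|\,|g_X(t_1)|\lesssim\mathcal R(k).$$

Together with (18), these bounds give

$$\min\{\Delta_1(k),Y\}\le\min\{\Delta_1(k_0),Y_0\}+|Y-Y_0|\lesssim\mathcal R(k).$$

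By (17),

$$\min\Big\{\max_i\Delta_i(k),\ Y\Big\}\lesssim\mathcal R(k).\tag{19}$$

Every accuracy residual in $\mathcal M$ is at most $\max_i\Delta_i(k)$, so (3) follows.

**Part (b).** We remain on the event (18). Lemma A.3 with $\lambda_n=0$ shows that $|q|\le q_0$ whenever $\Delta/Y$ is small enough. By (19), there is therefore $\varepsilon_0=\varepsilon_0(s_0,\tau)>0$ with the following property. If $\mathcal R(k)\le\varepsilon_0Y$, then every direction in the collection has $\Delta\lesssim\mathcal R(k)$ and $|q|\le q_0$.

Suppose first that $\mathcal R(k)\le\varepsilon_0Y$. Applying (10) to $\boldsymbol w_j$ gives $|\sigma(r_j)|\lesssim\mathcal R(k)$. The function $\sigma$ is the same in every direction, and

$$r_j^2-r_i^2\ge(1-2\tau)^2-(1-3\tau)^2\ge\tau/2.$$

By Lemma A.2(ii), $|\sigma(r_i)|\lesssim e^{-\tau s_*^2/4}\,\mathcal R(k)$. Applying (10) to $\boldsymbol w_i$ now gives (4).

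Suppose next that $\mathcal R(k)>\varepsilon_0Y$. Lemma A.1 applies to $\boldsymbol w_i$ under both $D$ and $D'$. Since $X,Y\ge1$,

$$|R_i(k)-\delta_i(k)|=\big|\eta(At_i+B;z,\nu)-k\,\eta(t_i;X,0)\big|\lesssim Ye^{-\tau s_*^2/2}\lesssim e^{-\tau s_*^2/2}\,\mathcal R(k).$$

So (4) holds in this case too.

Finally, (4) gives $|\delta_i(k)|\le\big(1+Ce^{-\tau s_*^2/20}\big)\mathcal R(k)$, which implies the last claim of the theorem. ∎

### A.6 SHARPNESS OF THEOREM 5.1

Take all $\boldsymbol v_i=\boldsymbol v$ and all $r_i\in[0,1-\tau]$. Let $\Sigma'=\Sigma$ and $\boldsymbol\mu'=\boldsymbol\mu+\nu\Sigma\boldsymbol v$. Then $\mathrm m=1$, and at slope $k=1$,

$$\delta(r)=\nu\bar r,\qquad R(r)=H(t;X,\nu)-H(t;X,0).$$

The scale-shift and covariance-shift terms vanish, so $|R|$ is also the size of the perturbation term.

1. *The cap is needed.* As $\nu\to-\infty$ with $X$ fixed, $F(t;X,\nu)\to\Phi(-X)$. So $R$ stays bounded while $\delta\to-\infty$.
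2. *A lower bound on $x_*$ is needed.* Let $\nu=X\to0$. The function $H$ is smooth and invariant under $(z,\nu)\mapsto(-z,-\nu)$, so $R=O(X^2)$. Both $|\delta|$ and the cap have order $X$.
3. *The constant 1 is optimal.* Let $\nu=-X/2$ and $X\to\infty$. Then $|a|\le(1-\tau)X$, so Lemma A.1 gives $R-\delta\to0$, while $|\delta|\to\infty$. Hence $\mathcal R(1)/\max_i|\delta_i(1)|\to1$.
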